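# The Sharp Convergence Rate of the Random Scan Gibbs Sampler for a Well-Specified Student One-Way Random Effects Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson and Jones (2015) proved that a four-block random scan Gibbs sampler for a hierarchical one-way random effects model is geometrically ergodic under two restrictions on the hyperparameters. We determine the order of its convergence rate as the number of groups $K$ grows. For any fixed hyperparameters and selection probabilities, and data generated from the model, the spectral gap has exact order $1/K$ in probability. In the same setting, if the two levels have different degrees of freedom $\nu<\bar\nu$, the warm-start mixing time at a small fixed accuracy has exact order $K^{\nu/\bar\nu}$. One additional Gibbs update, with expected cost linear in $K$, keeps the gap bounded away from zero for such data. We also show that, for arbitrary data, geometric ergodicity requires neither restriction.

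## 1 Introduction

Let $Y_1,\dots,Y_K$ follow the hierarchy

$$
\begin{aligned}
Y_i\mid\theta_i,\gamma_i&\overset{ind}{\sim}\mathrm N(\theta_i,\gamma_i^{-1}),&\qquad
\theta_i\mid\mu,\tau,\lambda_i&\overset{ind}{\sim}\mathrm N(\mu,\tau^{-1}\lambda_i^{-1}),\\
\mu&\sim \mathrm N(m_0,s_0^{-1}),&\tau&\sim\mathrm{Gamma}(a_1,b_1),\\
\lambda_i&\overset{iid}{\sim}\mathrm{Gamma}(a_2,b_2),&\gamma_i&\overset{iid}{\sim}\mathrm{Gamma}(a_3,b_3).
\end{aligned}\tag{1}
$$

The shapes $a_j$, the rates $b_j$ and the precision $s_0$ are known and positive, and $m_0\in\mathbb R$ is known. This is model (5) of Johnson and Jones (2015), who write $\lambda_\theta$ for $\tau$. Its random effects and errors have Student distributions with $\alpha=2a_2$ and $\beta=2a_3$ degrees of freedom. Put $\nu=\min(\alpha,\beta)$ and $\bar\nu=\max(\alpha,\beta)$.

Write $\xi=(\theta_1,\dots,\theta_K,\mu)$, and let $\pi$ be the posterior of $x=(\xi,\tau,\lambda,\gamma)$. Each step of the random scan Gibbs sampler (RSGS) picks one of these four blocks, with positive probabilities $r=(r_1,\dots,r_4)$, and redraws it from its full conditional. Its kernel $P$ is *geometrically ergodic* if, for some finite function $M$ and some $\rho<1$,

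$$
\|P^n(x,\cdot)-\pi\|_{TV}\le M(x)\rho^n\qquad\text{for all }x\text{ and }n. \tag{2}
$$

Theorem 1 of Johnson and Jones (2015) gives (2) when $2a_1+K-2>0$ and $a_3>1$. It does not say how close $\rho$ is to one, and that is our subject.

Let $\rho_K$ be the infimum of the $\rho$ for which the bound in (2) holds at $\pi$-almost every $x$. The operator $P$ is positive and self-adjoint on $L^2(\pi)$, with spectral gap

$$
\mathrm{Gap}_K=\inf_{f\text{ nonconstant}}\frac{\langle f,(I-P)f\rangle}{\mathrm{Var}_\pi f}.
$$

The gap governs Monte Carlo error: the largest ratio of the asymptotic variance of an ergodic average to the corresponding posterior variance is $2/\mathrm{Gap}_K-1$.

Our main result, Theorem 2, concerns data drawn from the model, with $(\mu,\tau)$, the hyperparameters and $r$ held fixed. It states that almost surely, for all large $K$,

$$
1-\rho_K\asymp\mathrm{Gap}_K\asymp\Delta_K^{-\nu},\qquad\text{where }\Delta_K=1+\max_{i\le K}|y_i|.
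$$

Since $\Delta_K^\nu$ has order $K$ in probability, the exponent of $K$ does not depend on the degrees of freedom.

The closest qualitative result is due to de la Cruz and Humeniy (2026). They prove geometric ergodicity of a three-block deterministic scan for linear mixed models with heavy tails at both levels. They allow any degrees of freedom, impose conditions on the gamma shapes, and give no rate. Papaspiliopoulos and Roberts (2008) showed how the tails of the two levels affect stability. Chlebicka et al. (2023) showed that a spectral gap passes between scans.

Quantitative work on hierarchical models has mostly established dimension-free behavior. Jin and Hobert (2021) treat Gaussian mixed models. Ascolani and Zanella (2024) bound warm-start mixing times for samplers that draw the group parameters exactly. Ascolani et al. (2024) allow inexact group updates whose conductance is bounded below. Theorem 3 shows that the dimension-free conclusion fails for the RSGS. Agrawal et al. (2026) study local posterior modes created by extreme observations in Student location models. Here extreme observations slow the chain through the random effects.

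Section 2 contains the theorems and their proofs, and section 3 discusses their scope. The supporting estimates are proved in the appendices.

## 2 Two Random Scan Gibbs Samplers and Their Convergence Rates

Set

$$
\sigma=\tau^{-1/2},\quad t=\log\sigma,\quad\psi=(\mu,t),\quad u_i=\theta_i-\mu,\quad d_i=y_i-\mu,\quad S_i=\tau\lambda_iu_i^2 .
$$

The random effect and error densities are

$$
g_\sigma(u)\propto\sigma^\alpha(2b_2\sigma^2+u^2)^{-(\alpha+1)/2},\qquad p_0(u)\propto(2b_3+u^2)^{-(\beta+1)/2},
$$

so $Y_i-\mu$ has density $p_\sigma=g_\sigma*p_0$ given $\psi$. Under $\pi$, the groups $(\theta_i,\lambda_i,\gamma_i)$ are independent given $\psi$. Given $(\xi,\tau)$,

$$
\tau\lambda_i=\frac{G_i}{b_2\sigma^2+u_i^2/2},\qquad\gamma_i=\frac{G_i'}{b_3+(u_i-d_i)^2/2}, \tag{3}
$$

with independent $G_i\sim\mathrm{Gamma}(a_2+\frac12,1)$ and $G_i'\sim\mathrm{Gamma}(a_3+\frac12,1)$. In particular,

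$$
0\le S_i\le2G_i,\qquad E[S_i\mid\xi,\tau]=\frac{(\alpha+1)u_i^2}{2b_2\sigma^2+u_i^2}. \tag{4}
$$

Unmarked expectations, variances and $L^2$ norms refer to $\pi$. Write $\mathcal V(f\mid\mathcal G)=E\,\mathrm{Var}(f\mid\mathcal G)$, which is the minimum of $E(f-k)^2$ over $\mathcal G$-measurable $k$. Summing over the four blocks, let $\mathcal E(f)=\sum_b\mathcal V(f\mid x_{-b})$. Then

$$
(\min_j r_j)\,\mathcal E(f)\le\langle f,(I-P)f\rangle\le\mathcal E(f). \tag{5}
$$

The asymptotic results use the following assumption.

**Assumption A.** The hyperparameters and selection probabilities are fixed. The observations $y_1,y_2,\dots$ are independent draws from the law $F_*$ with density $p_{\sigma_*}(\cdot-\mu_*)$, where $\mu_*\in\mathbb R$ and $\sigma_*>0$.

Write $\psi_*=(\mu_*,\log\sigma_*)$. Translating the data and $m_0$, we take $\mu_*=0$ in all proofs. *Eventually* means almost surely for all sufficiently large $K$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend on neither $K$ nor the data.

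Under Assumption A, $F_*(|y|>z)\sim c_*z^{-\nu}$ as $z\to\infty$ for some $c_*>0$. Thus $\Delta_K\to\infty$, and eventually

$$
\Delta_K\le K^{3/\nu},\qquad\#\{i\le K:y_i\in I\}\le2KF_*(I)+5\log K\quad\text{for all intervals }I. \tag{6}
$$

Both bounds follow from the Borel–Cantelli lemma. For the second, apply the Chernoff bound $\Pr\{\mathrm{Bin}(K,p)\ge2Kp+z\}\le e^{-z}$, with $z=4\log K$, to the at most $K^2$ intervals between quantiles of order $j/K$.

A group with an extreme observation has two explanations: $\theta_i$ is near $\mu$, or it is near $y_i$. Let $\chi_i$ be the indicator of $\{|\theta_i-\mu|\le|\theta_i-y_i|\}$ if $\alpha\le\beta$, and of its complement otherwise. For $R\ge1$, let $\mathcal L_R$ be the $\sigma$-field generated by $\psi$ and the variables $\chi_i1\{|d_i|>R\}$. The groups are still independent given $\mathcal L_R$.

The next two results are proved in appendices A and C.

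**Lemma 1.** *For all $K$, all data, $R\ge1$ and $f\in L^2(\pi)$, the following hold. Here $\Psi$ is any compact set of values of $\psi$, and constants in statements involving $\Psi$ may depend on it.*

*(a) $\mathcal V(f\mid\mathcal L_R)\le CR^\beta\mathcal E(f)$ and $E[\mathrm{Var}(f\mid\mathcal L_R);\psi\in\Psi]\le CR^\nu\mathcal E(f)$.*

*(b) $\pi\{|u_i|>L(1+|d_i|)\mid\mathcal L_R\}\le CL^{-\nu}$ for $L\ge1$.*

*(c) There is a $\{0,1\}$-valued function $k_i$ of $(\tau,\lambda,\gamma)$ such that, for $\psi\in\Psi$ and $|d_i|\ge1$,*

$$
\pi(\chi_i=1\mid\psi)\asymp|d_i|^{\nu-\bar\nu},\qquad\pi(\chi_i=0\mid\psi)\ge c,\qquad\pi(\chi_i\ne k_i\mid\psi)\le C|d_i|^{-\bar\nu}.
$$

**Proposition 1.** *Under Assumption A there is a nonrandom closed square $\Psi$, centered at $\psi_*$, such that eventually $\pi(\psi\notin\Psi)\le e^{-cK}$ and, for all $f\in L^2(\pi)$,*

$$
\mathrm{Var}f\le C\,\mathcal D(f),\qquad\text{where }\mathcal D(f)=\mathcal E(f)+E[\mathrm{Var}(f\mid\psi);\psi\in\Psi]. \tag{7}
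$$

### 2.1 Four updates

We first relate the rate in (2) to the spectral gap.

**Theorem 1.** *For all hyperparameters, all $K\ge1$ and all data, $\mathrm{Gap}_K>0$ and the RSGS is geometrically ergodic. Moreover,*

$$
c\,\mathrm{Gap}_K\le1-\rho_K\le\mathrm{Gap}_K,
$$

*where $c>0$ depends only on $r$ and $a_3$.*

*Proof.* Fix $K$ and the data, on which $C$ may depend in this proof. Given $x_{-\tau}$, the variable $G=b_1\tau+\frac12\sum_iS_i$ is $\mathrm{Gamma}(a_1+K/2,1)$. Given $x_{-\xi}$, the variable $\mu$ is normal, with variance at most $1/s_0$ and mean in the convex hull of $m_0,y_1,\dots,y_K$.

Hence, for large $L$, the event $\{|\mu|>L\}$ has probability at most $1/16$ given $x_{-\xi}$. The same holds for $\{\tau>L\}$ and for $\{G\le1/L\}$ given $x_{-\tau}$. By (4) and Lemma 1(b), it also holds for $\{|\mu|\le L,\ \sigma>L',\ G>1/L\}$ given $\mathcal L_1$, once $L'$ is large.

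These four events cover the complement of the rectangle $Q=\{|\mu|\le L,\ L^{-1/2}\le\sigma\le L'\}$. Lemma 1(a) and Lemma 2(a) of appendix A give

$$
\|f1_{Q^c}\|^2\le C\mathcal E(f)+\tfrac12\|f\|^2 .
$$

Center $f$ so that $E[f\mid Q]=0$. The densities are positive and continuous and $Q$ is compact, so Lemma 2(c) applies. Together with Lemma 1(a) for $R>L+\Delta_K$, it gives $\|f1_Q\|^2\le C\mathcal E(f)$. Thus $\mathrm{Var}f\le C\mathcal E(f)$, and $\mathrm{Gap}_K>0$ by (5). Appendix D deduces the remaining assertions. □

**Theorem 2.** *Under Assumption A, eventually*

$$
c\,\Delta_K^{-\nu}\le1-\rho_K\le\mathrm{Gap}_K\le C\,\Delta_K^{-\nu}.
$$

*Consequently $K(1-\rho_K)$ and $K\,\mathrm{Gap}_K$ are bounded away from zero and infinity in probability.*

*Proof.* On $\Psi$ every $|d_i|$ is at most $R=C\Delta_K$, so conditioning on $\mathcal L_R$ there is the same as conditioning on $\psi$. Lemma 1(a) and (7) give $\mathrm{Var}f\le C\Delta_K^\nu\mathcal E(f)$. The lower bound now follows from (5) and Theorem 1.

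For the upper bound, let $i$ maximize $|y_i|$, so that $|d_i|\asymp\Delta_K$ on $\Psi$. The function $\chi_i$ depends only on $\xi$. By Lemma 1(c), Proposition 1 and (6),

$$
\mathcal E(\chi_i)\le\pi(\chi_i\ne k_i)\le C\Delta_K^{-\bar\nu}+e^{-cK}\le C\Delta_K^{-\bar\nu},\qquad\mathrm{Var}\,\chi_i\ge c\Delta_K^{\nu-\bar\nu}. \tag{8}
$$

Hence $\mathrm{Gap}_K\le C\Delta_K^{-\nu}$. Finally, the tail asymptotics of $F_*$ give $\Pr(K\Delta_K^{-\nu}>z)\to e^{-c_*z}$ for each $z>0$. □

When $a_2\ne a_3$, the event $\{\chi_i=1\}$ in (8) has vanishing posterior probability. A polynomial slowdown nevertheless remains at fixed accuracy. Let $n_K(\epsilon)$ be the least $n$ such that $\|\pi_0P^n-\pi\|_{TV}\le\epsilon$ for every initial law $\pi_0\le2\pi$.

**Theorem 3.** *Under Assumption A there is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0)$, eventually*

$$
n_K(\epsilon)\asymp K^{\nu/\bar\nu}\ \text{ if }a_2\ne a_3,\qquad n_K(\epsilon)\asymp\Delta_K^\nu\ \text{ if }a_2=a_3 .
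$$

*The implicit constants may depend on $\epsilon$.*

*Proof.* For an indicator $f$, the law $\pi_0$ with density $1+f-Ef$ relative to $\pi$ satisfies $\pi_0\le2\pi$. The spectral theorem gives

$$
\|\pi_0P^n-\pi\|_{TV}\ge\langle f-Ef,P^n(f-Ef)\rangle\ge\mathrm{Var}f-n\mathcal E(f). \tag{9}
$$

If $a_2=a_3$, the lower bound follows from (8) and (9), and the upper bound from Theorem 2.

Suppose $a_2\ne a_3$, and put $b=K^{1/\bar\nu}$ and $J=\{i:b\le y_i\le2b\}$. Chernoff bounds show that eventually $|J|\asymp b^{\bar\nu-\nu}$. Take $f=\max_{i\in J}\chi_i$. By Lemma 1(c) and conditional independence, $\pi(f=1\mid\psi)$ is bounded away from zero and one on $\Psi$. Also

$$
\mathcal E(f)\le\pi\big(f\ne\max_{i\in J}k_i\big)\le C|J|b^{-\bar\nu}+e^{-cK}\le Cb^{-\nu}.
$$

So (9) gives $n_K(\epsilon)\ge cb^\nu$ for small $\epsilon$.

For the upper bound take $R=Lb$ with $L\ge1$. Summing (6) over dyadic shells gives, uniformly on $\Psi$,

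$$
\sum_{i:|d_i|>R}\pi(\chi_i=1\mid\psi)\le CKR^{-\bar\nu}+CR^{\nu-\bar\nu}\log K=CL^{-\bar\nu}+o(1).
$$

If $0\le f\le2$, then $\mathrm{Var}(E[f\mid\mathcal L_R]\mid\psi)$ is at most four times this sum. Thus (7) and Lemma 1(a) yield

$$
\mathrm{Var}f\le C(Lb)^\nu\mathcal E(f)+CL^{-\bar\nu}+o(1),
$$

a weak Poincaré inequality in the sense of Röckner and Wang (2001). Apply it to $f=P^n(d\pi_0/d\pi)$, the density of $\pi_0P^n$. The spectral theorem gives $\mathcal E(f)\le C/n$. Choose $L$ large, and then take $n$ to be a large multiple of $b^\nu$. □

### 2.2 Five updates

Enlarge the RSGS by a fifth update, selected with fixed positive probability, that redraws $(\theta,\lambda,\gamma)$ jointly given $\psi$.

**Theorem 4.** *The fifth update can be performed exactly with at most $CK$ expected univariate draws, uniformly in the state and the data. Under Assumption A, the five-update sampler eventually has spectral gap at least $c>0$.*

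*Proof.* The Dirichlet form of the new sampler is at least $c\{\mathcal E(f)+\mathcal V(f\mid\psi)\}$, so (7) bounds its gap.

To perform the update, draw each $u_i$ from the density $g_\sigma(u)p_0(d-u)/p_\sigma(d)$, where $d=d_i$, and then use (3). Rejection sampling can use the following upper bounds for $g_\sigma(u)p_0(d-u)$:

$$
\begin{cases}
p_0(d/2)g_\sigma(u)+g_\sigma(d/2)p_0(d-u)&\text{if }|d|\ge\max(\sigma,1),\\
g_\sigma(0)p_0(d-u)&\text{if }|d|<\sigma\text{ and }\sigma\ge1,\\
p_0(0)g_\sigma(u)&\text{if }|d|<1\text{ and }\sigma<1.
\end{cases}
$$

The first is valid because $\max(|u|,|d-u|)\ge|d|/2$. Each is a multiple of a mixture of at most two Student densities. Restricting the integral defining $p_\sigma(d)$ to $|u|\le\sigma$, or to $|u-d|\le1$, shows that each has total mass at most $Cp_\sigma(d)$. The acceptance probability is therefore at least $1/C$. □

## 3 Discussion

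Theorem 1 removes both hypotheses of Johnson and Jones (2015, Theorem 1). Its qualitative part is close in spirit to de la Cruz and Humeniy (2026). The principal advance is the matching pair of bounds in Theorem 2. One iteration costs order $K$ operations, so under Assumption A the RSGS spends order $K^2$ operations per effective sample for the least favorable function. The five-update sampler spends order $K$.

Posterior concentration alone cannot give these bounds. A second mode in $\psi$, even one of exponentially small mass, could make the gap exponentially small. The link between Gibbs samplers and the likelihood surface is familiar from comparisons with EM (Sahu and Roberts, 1999). Appendix B proves that, for all degrees of freedom, $\psi_*$ is the only critical point of the population log-likelihood. Appendix C converts this into (7). It follows the known pattern of combining a tail inequality with a local Poincaré inequality (Bakry et al., 2008), with conditionally rare events in place of a drift function.

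A deterministic scan has the same order of $L^2$ contraction per sweep. This follows from the projection argument used by Chlebicka et al. (2023). Let $P_1,\dots,P_4$ be the updates in any order, and set $f_0=f$ and $f_j=P_jf_{j-1}$. Then $\|f-P_jf\|\le\|f-f_j\|$ and $\|f_j-f_{j-1}\|\le\|f-P_jf\|+\|f-f_{j-1}\|$. Hence

$$
\|f\|^2-\|f_4\|^2=\sum_j\|f_j-f_{j-1}\|^2\asymp\mathcal E(f),
$$

and one minus the norm of the sweep on centered functions is comparable to $\mathrm{Gap}_K$.

The results have three limitations. The constants are not explicit. The asymptotic theorems assume a correctly specified model. The sharp rate is proved for almost every starting point, while at every starting point we prove only that some geometric rate holds.

## A Conditional Variance Bounds and the Proof of Lemma 1

The *overlap* of two probability densities is the integral of their minimum.

**Lemma 2.**

*(a) If $B\subset B'\in\mathcal G$ and $\pi(B\mid\mathcal G)\le\epsilon$, then $\|f1_B\|^2\le2E[\mathrm{Var}(f\mid\mathcal G);B']+2\epsilon\|f\|^2$.*

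*(b) Suppose the conditional laws of $Z$ given $X=s$, for $s\in B$, have pairwise overlap at least $\delta$. Then for all $h$ and $k$,*

$$
\mathrm{Var}(h(X)\mid X\in B)\le(2/\delta)\,E[(h(X)-k(Z))^2\mid X\in B].
$$

*(c) Let $Q$ be a rectangle on which the density of $\psi$ varies by a factor at most $\Gamma$. Suppose that, along each horizontal or vertical segment of $Q$, the conditional laws of $(\theta,\lambda,\gamma)$ have pairwise overlap at least $1/\Gamma$. If $E[f\mid Q]=0$, then*

$$
\|f1_Q\|^2\le C_\Gamma\{\mathcal E(f)+E[\mathrm{Var}(f\mid\psi);Q]\}.
$$

*Proof.* For (a), write $f=(f-E[f\mid\mathcal G])+E[f\mid\mathcal G]$.

For (b), put $v(s)=E[(h(s)-k(Z))^2\mid X=s]$. Integrating against the minimum of two conditional laws gives $\delta(h(s)-h(s'))^2\le2v(s)+2v(s')$. Now average over $s,s'\in B$.

For (c), let $h=E[f\mid\psi]$. Comparison with the uniform law on $Q$ and the Efron–Stein inequality bound $\mathrm{Var}(h\mid Q)$ by $C_\Gamma$ times the mean variances of $h$ along horizontal and vertical segments. Apply (b) to these, with $k=E[f\mid x_{-\mu}]$ and $k=E[f\mid x_{-\tau}]$ respectively. In both cases $E[(h-k)^2;Q]\le2E[\mathrm{Var}(f\mid\psi);Q]+2\mathcal E(f)$. □

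*Proof of Lemma 1.* Fix $\psi$ and one group, drop its index, and assume by symmetry that $d\ge0$. Put

$$
\ell_1=\sigma+|u|,\qquad\ell_2=1+|u-d|,\qquad I_1=(-\infty,d/2],\qquad I_2=(d/2,\infty).
$$

Let $m$ be the conditional law of $u$, scaled to have density $\asymp\ell_1^{-\alpha-1}\ell_2^{-\beta-1}$.

*Cells.* Set $\eta_1=\min(\sigma,1+d)$ and $\eta_2=\min(1,\sigma+d)$, and let $j\ge0$.

- Cell $j$ of $I_1$ is its subset where $2^j\le1+|u|/\eta_1<2^{j+1}$. It has Lebesgue measure $\asymp2^j\eta_1$. On it, $\ell_1\asymp\sigma+2^j\eta_1$ and $\ell_2\asymp1+d+2^j\eta_1$.
- Cell $j$ of $I_2$ is its subset where $2^j\le1+|u-d|/\eta_2<2^{j+1}$. It has Lebesgue measure $\asymp2^j\eta_2$. On it, $\ell_1\asymp\sigma+d+2^j\eta_2$ and $\ell_2\asymp1+2^j\eta_2$.

On either half-line, one of $\ell_1,\ell_2$ is comparable to the measure of the cell for all $j$. The cell masses $w_j$ on that half-line therefore satisfy

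$$
w_l\le C2^{-\nu(l-j)}w_j\qquad(l\ge j). \tag{10}
$$

This proves (b), and also gives

$$
m(I_1)\asymp\eta_1\sigma^{-\alpha-1}(1+d)^{-\beta-1},\qquad m(I_2)\asymp\eta_2(\sigma+d)^{-\alpha-1}. \tag{11}
$$

*One half-line.* For functions $h(u)$ and $k(\lambda,\gamma)$, let $\mathcal Q(B)=\int_BE[(h-k)^2\mid u]\,dm$. On the union of two consecutive cells, both gamma rates in (3) vary by bounded factors, so Lemma 2(b) applies with a constant $\delta$. Let $h_j$ be the mean of $h$ on cell $j$ of $I\in\{I_1,I_2\}$. Summing over $j$ gives

$$
\sum_j\int_{\text{cell }j}(h-h_j)^2dm+\sum_jw_{j+1}(h_{j+1}-h_j)^2\le C\mathcal Q(I).
$$

By Cauchy–Schwarz, $(h_l-h_0)^2\le C\sum_{j<l}2^{\nu(l-j)/2}(h_{j+1}-h_j)^2$. Multiply by $w_l$ and sum using (10), as in the discrete Hardy inequality (Miclo, 1999). The result is

$$
\int_I(h-h_0)^2dm\le C\mathcal Q(I). \tag{12}
$$

*Both half-lines.* On the two cells meeting at $d/2$ we have $\ell_1\asymp\sigma+d$ and $\ell_2\asymp1+d$. Each has mass comparable to

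$$
w_*=(\min(\sigma,1)+d)(\sigma+d)^{-\alpha-1}(1+d)^{-\beta-1}.
$$

Apply Lemma 2(b) to their union and use (12). This bounds the squared difference between the two values of $h_0$ by $C\mathcal Q(\mathbb R)/w_*$. Hence

$$
\mathrm{Var}(h\mid\psi)\le\Gamma\,E[(h-k)^2\mid\psi],\qquad\Gamma=C\{1+\min(m(I_1),m(I_2))/w_*\}.
$$

By (11), $m(I_2)/w_*\le C(1+d)^\beta$ for all $\sigma$, and $m(I_1)/w_*\le C(1+d)^\alpha$ on $\Psi$.

*All groups.* An inequality of this form says that the squared maximal correlation of $u$ and $(\lambda,\gamma)$ is at most $1-1/\Gamma$. For independent pairs, the maximal correlation of the two vectors is the largest of the individual ones (Witsenhausen, 1975).

Given $\mathcal L_R$, use (12) for the groups with $|d_i|>R$ and the last display for the others. The inequality then holds for the whole vectors with $\Gamma=CR^\beta$, and with $\Gamma=CR^\nu$ on $\Psi$. Taking $h=E[f\mid\xi,\tau]$ and $k=E[f\mid\tau,\lambda,\gamma]$ gives

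$$
\mathrm{Var}(f\mid\mathcal L_R)\le(1+2\Gamma)\,E[(f-h)^2+(f-k)^2\mid\mathcal L_R].
$$

Since $\lambda$ and $\gamma$ are independent given $(\xi,\tau)$, Efron–Stein gives $E(f-h)^2+E(f-k)^2\le\mathcal E(f)$. This proves (a).

The first two claims of (c) follow from (11). For the third, let $k_i$ predict that $u\in I_2$ exactly when $\gamma>\tau\lambda$. By (3), the error probability given $u$ is at most $C(\ell_1/\ell_2)^{\alpha+1}$ on $I_1$ and $C(\ell_2/\ell_1)^{\beta+1}$ on $I_2$. Its $m$-integral is at most

$$
C\int_{I_1}\ell_2^{-\alpha-\beta-2}du+C\int_{I_2}\ell_1^{-\alpha-\beta-2}du\le Cd^{-\alpha-\beta-1}.
$$

Dividing by $m(\mathbb R)\asymp d^{-\nu-1}$ completes the proof. □

Note that (11) also shows $p_\sigma(y)\asymp(1+|y|)^{-\nu-1}$ for each fixed $\sigma>0$.

## B The Population Scores

Let $E_*$ denote expectation over $Y\sim F_*$, and put $\zeta_\sigma=\sigma\partial_\sigma\log p_\sigma$.

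**Lemma 3.**

*(a) If $\sigma\ge0$ and $\mu\ne0$, then $E_*(\log p_\sigma)'(Y-\mu)\ne0$.*

*(b) If $\sigma>0$, then $E_*\zeta_\sigma(Y)$ has the sign of $\sigma_*-\sigma$.*

*(c) For small $\sigma$ there is $\omega(\sigma)\ge c(\sigma^2+\sigma^\alpha)$ such that $\zeta_\sigma/\omega(\sigma)\to\zeta_0$ locally uniformly as $\sigma\to0$. The limit is continuous and bounded below, and $E_*\zeta_0(Y)\in(0,\infty]$.*

*Proof.* The expectation in (a) equals

$$
\int_0^\infty\{p_{\sigma_*}(y+\mu)-p_{\sigma_*}(y-\mu)\}(\log p_\sigma)'(y)\,dy .
$$

Both densities are even and strictly decreasing on $(0,\infty)$, so the integrand has a strict constant sign.

For (b) and (c), let $\phi_w$ be the $\mathrm N(0,w)$ density. Then $p_\sigma=E\phi_{\sigma^2A+B}$, where $A$ and $B$ are independent inverse gamma variables with the prior laws of $1/\lambda_i$ and $1/\gamma_i$. We use three classical facts (Bondesson, 1992; Schilling et al., 2012, chapter 9).

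1. An inverse gamma law is a generalized gamma convolution. Its Laplace transform is $\exp\{-\int\log(1+s/z)\,\mathsf T(dz)\}$ for a measure $\mathsf T$ on $(0,\infty)$. The measure is infinite, since the transform decays faster than any power.
2. Such laws are self-decomposable. Thus for $0\le\sigma<\sigma'$, the variable $\sigma'^2A$ has the law of $\sigma^2A+Z$, where $Z\ge0$ is independent of $A$ and not identically zero.
3. (Steutel) If $0\le\eta\le1$ and $\int_0^1\eta(z)\,dz/z<\infty$, then $\exp\{-\int_0^\infty(\frac1z-\frac1{z+s})\eta(z)\,dz\}$ is the Laplace transform of a mixture of exponential laws, possibly with an atom at zero.

Call a continuous even function $\varphi$ *admissible* if it has a zero $y_0>0$ and

$$
(\varphi(y)-\varphi(y'))(y-y')>0\qquad\text{whenever }0\le y'\le y_0,\ y\ge0,\ y\ne y'.
$$

Such a function is bounded below by $\varphi(0)$. Put $p_{\sigma,w}=p_\sigma*\phi_w$ and $\varphi_{\sigma,w}=p_{\sigma,w}/p_\sigma-1$.

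*Step 1: $\varphi_{\sigma,w}$ is admissible for $\sigma\ge0$ and $w>0$.* We use the factorization of Kwaśnicki (2020), which builds on Simon (2015), followed by variation diminishing (Karlin, 1968).

The density $q$ of $\sigma^2A+B$ has a transform of the form in fact 1, and its exponent equals $-\int(\frac1z-\frac1{z+s})\mathsf T((0,z])\,dz$. Split $\mathsf T((0,z])$ into its integer and fractional parts. The integer part gives a convergent sum of independent exponential variables, whose density $q_1$ is log-concave and positive on $(0,\infty)$. By fact 3, the fractional part gives a law $q_2$ consisting of a decreasing density and possibly an atom at zero. Thus $q=q_1*q_2$.

For $0<a\le1$, the signed measure $\varsigma=q_2(\cdot-w)-aq_2$ is nonpositive on $[0,w)$ and nonnegative on $[w,\infty)$. So $q_1*\varsigma\le0$ on $(0,w)$, and log-concavity makes $(q_1*\varsigma)(v)/q_1(v-w)$ nondecreasing for $v>w$. The function $q_1*\varsigma=q(\cdot-w)-aq$ is negative near zero and has nonnegative integral. It therefore changes sign exactly once, from negative to positive, at some $v_0>0$.

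The ratio $\phi_v(y)/\phi_{v_0}(y)$ strictly increases in $y\ge0$ when $v>v_0$, and strictly decreases when $v<v_0$. Hence $(p_{\sigma,w}-ap_\sigma)/\phi_{v_0}$ is strictly increasing on $[0,\infty)$. So whenever $p_{\sigma,w}/p_\sigma$ takes a value $a\le1$, it is smaller to the left and larger to the right. This ratio is below one at zero and has $p_\sigma$-mean one, which proves admissibility.

*Step 2: if $\varphi\in L^1(p_\sigma)$ is admissible and $\sigma'>\sigma\ge0$, then*

$$
\int\varphi\,p_\sigma\ge0\quad\Longrightarrow\quad\int\varphi\,p_{\sigma'}\in(0,\infty]. \tag{13}
$$

By fact 2, it suffices to prove $\int\varphi\,p_{\sigma,w}>0$ for each $w>0$. Let $y_0$ and $y_1$ be the positive zeros of $\varphi$ and $\tilde\varphi=\varphi_{\sigma,w}$.

If $y_0\le y_1$, then $\varphi\cdot(\tilde\varphi-\tilde\varphi(y_0))>0$ almost everywhere, so $\int\varphi\,p_{\sigma,w}>(1+\tilde\varphi(y_0))\int\varphi\,p_\sigma\ge0$. If $y_1<y_0$, then $(\varphi-\varphi(y_1))\tilde\varphi>0$ almost everywhere. Since $\int\tilde\varphi\,p_\sigma=0$, this gives $\int\varphi\,p_{\sigma,w}>\int\varphi\,p_\sigma\ge0$.

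*Step 3: proof of (b).* We have $\int\varphi_{\sigma,w}p_\sigma=0$. If $\sigma<\sigma_*$, then (13) gives $E_*\varphi_{\sigma,w}>0$. If $\sigma>\sigma_*$, its contrapositive gives $E_*\varphi_{\sigma,w}<0$.

Let $\mathsf T$ now be the measure belonging to $A$, and set $n(w)=\int ze^{-zw}\mathsf T(dz)$, so that $\int\min(1,w)n(w)\,dw<\infty$. Differentiating the Fourier transform of $p_\sigma$ in $\sigma$ gives

$$
\sigma\partial_\sigma p_\sigma=2\int_0^\infty(p_{\sigma,\sigma^2w}-p_\sigma)\,n(w)\,dw .
$$

The integral converges in $L^1$ because $\|p_{\sigma,w}-p_\sigma\|_1\le C\min(1,w)$. Multiply by the bounded function $p_{\sigma_*}/p_\sigma$ and integrate to obtain (b).

*Step 4: proof of (c).* The heat equation gives

$$
\sigma\partial_\sigma p_\sigma=E[\sigma^2A\,p''_{0,\sigma^2A}],\qquad\|p''_{0,w}\|_\infty\le C(1+w)^{-3/2}.
$$

Also $p_\sigma\to p_0$ uniformly as $\sigma\to0$, and $p''_{0,w}\to p_0''$ uniformly as $w\to0$.

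If $a_2\ge1$, take $\omega=E[\sigma^2A;\sigma^2A\le1]$. This has order $\sigma^2$, or $\sigma^2\log(1/\sigma)$ when $a_2=1$. For each $\delta>0$ we have $\Pr(\sigma^2A>\delta)=O(\sigma^\alpha)=o(\omega)$. The limit is therefore

$$
\zeta_0(y)=\frac{p_0''(y)}{p_0(y)}=\frac{(\beta+1)(\beta+2)}{2b_3+y^2}-\frac{2b_3(\beta+1)(\beta+3)}{(2b_3+y^2)^2}.
$$

This function is negative at zero, increases up to its only positive zero, and is positive afterwards. It is thus admissible. Its $p_0$-mean is zero, so (13) applies.

If $a_2<1$, the density of $\sigma^2A$ is a constant times $\sigma^\alpha w^{-a_2-1}e^{-b_2\sigma^2/w}$. Take $\omega$ to be a suitable multiple of $\sigma^\alpha$. Dominated convergence and integration by parts in $w$ give

$$
\zeta_0=\int_0^\infty\varphi_{0,w}\,w^{-a_2-1}dw .
$$

Since $\varphi_{0,w}\ge\varphi_{0,w}(0)\ge-C\min(1,w)$, the limit is bounded below and Tonelli's theorem applies. Each $E_*\varphi_{0,w}$ is positive by (13). □

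## C Proof of Proposition 1

We work on the probability-one event where (6) holds for large $K$ and the empirical distribution function converges uniformly to $F_*$. On this event, empirical averages of bounded, jointly continuous functions converge uniformly over compact parameter sets.

Let $\mathcal H_R$ be generated by $\mu$ and the variables $\chi_i1\{|d_i|>R\}$. Adjoining $t$ gives $\mathcal L_R$. The logarithm $U$ of the conditional density of $t$ given $\mathcal H_R$ satisfies

$$
U'(t)=2b_1\sigma^{-2}-2a_1+\sum_i\big(E[S_i\mid\mathcal L_R]-1\big). \tag{14}
$$

The summands are bounded by (4), and the $i$th equals $\zeta_\sigma(d_i)$ when $|d_i|\le R$.

**Lemma 4.** *Fix $a,L>0$, $R\ge1$ and a compact square $\Psi$. Consider either of two cases:*

*(i) $s=t$ and $\mathcal H=\mathcal H_R$;*

*(ii) $s$ is one coordinate of $\psi$, and $\mathcal H$ is generated by the other.*

*Let $U$ be the log conditional density of $s$ given $\mathcal H$. Suppose that, at each state in $B$, we have $|U'|\ge a\sqrt K$ throughout $[s-L/\sqrt K,s+L/\sqrt K]$. In case (ii), suppose also that this segment lies in $\Psi$. Then for large $K$,*

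$$
\|f1_B\|^2\le C\,\mathcal D(f)+4e^{-aL/2}\|f\|^2,
$$

*where $C$ may depend on $L$, $R$ and $\Psi$. In case (i), $\mathcal D$ may be replaced by $\mathcal E$.*

*Proof.* Given $\mathcal H$ and $s$, the groups are independent, with supports that do not depend on $s$. The Fisher information of group $i$ about $s$ is the conditional variance of $S_i$ if $s=t$, and of $\tau\lambda_iu_i$ if $s=\mu$. By (3), it is bounded in the region considered.

For two values of $s$ within $L/\sqrt K$ of each other, each group therefore has Hellinger affinity at least $1-CL^2/K$. Affinities multiply, and the overlap is at least half the squared affinity. Hence

$$
\text{the two conditional laws of }(\theta,\lambda,\gamma)\text{ have overlap at least }c_L>0. \tag{15}
$$

Partition the $s$-axis into windows of length $L/\sqrt K$, and let $\mathcal G$ be generated by $\mathcal H$ and the window containing $s$. Apply Lemma 2(b) with $h=E[f\mid\mathcal H,s]$ and $k=E[f\mid x_{-s}]$. In case (i), Lemma 1(a) then gives $\mathcal V(f\mid\mathcal G)\le C\mathcal E(f)$. In case (ii), the contribution to $\mathcal V(f\mid\mathcal G)$ from windows inside $\Psi$ is at most $C\mathcal D(f)$.

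On a window where $|U'|\ge a\sqrt K$, the lighter half has conditional probability at most $e^{-aL/2}$. Take two partitions offset by half a window. Every state in $B$ lies in such a lighter half for one of them. Apply Lemma 2(a) once for each partition. □

Call a sequence of events $B$ *negligible* if, for each $\epsilon>0$, there is a nonrandom $C$ such that eventually

$$
\|f1_B\|^2\le C\mathcal E(f)+\epsilon\|f\|^2\qquad\text{for all }f .
$$

Finite unions of negligible events are negligible. By Lemmas 1(a) and 2(a), an event is negligible if its conditional probability tends uniformly to zero, given $x_{-\xi}$ or given $\mathcal L_R$ with $R$ fixed. It is also negligible if Lemma 4(i) applies with one $a$ and every $L$. Steps 1–5 show that the complement of any neighborhood of $\psi_*$ is negligible.

*Step 1: $\{\sigma\ge M_1(1+|\mu|)\}$ is negligible for some $M_1$.* Choose $R_0$ so large that groups with $|y_i|>R_0$ eventually contribute at most $K/4$ to $\sum_iE[S_i\mid\mathcal L_1]$. The other groups have $1+|d_i|\le(1+R_0)(1+|\mu|)$. By (4) and Lemma 1(b), they also contribute at most $K/4$ when $\sigma\ge M_1(1+|\mu|)/2$ and $M_1$ is large. Then (14) gives $U'\le-K/2+C$, and Lemma 4(i) applies.

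For the next two steps define

$$
W_i=\Big(\frac1{\tau\lambda_i}+\frac1{\gamma_i}\Big)^{-1},\qquad\Sigma=\sum_iW_id_i+s_0(m_0-\mu),\qquad N=\frac{\Sigma}{(s_0+\sum_iW_i)^{1/2}}.
$$

Integrating out $\theta$ shows that $N$ is standard normal given $x_{-\xi}$. So $\{|N|>K^{1/8}\}$ is negligible. With $\ell_1,\ell_2$ as in appendix A, (3) gives

$$
c\min(G_i,G_i')\le W_i\max(\ell_1,\ell_2)^2\le C(G_i+G_i'),\qquad\max(\ell_1,\ell_2)\ge\tfrac12(1+|d_i|). \tag{16}
$$

*Step 2: $\{|\mu|\ge M_2,\ \sigma\le M_1(1+|\mu|)\}$ is negligible for some $M_2$.* We treat $\mu\ge M_2$, the other sign being the same. Put $H=\mu+K/\mu\ge2\sqrt K$.

Eventually half the data lie in a fixed bounded interval. For those groups, Lemma 1(b) and (16) give $E[W_i\mid\mathcal L_1]\ge c\mu^{-2}$, and $d_i\le-\mu/2$. Thus, for all large $M_2$ and with constants independent of $M_2$,

$$
E[\Sigma\mid\mathcal L_1]\le-\frac{cK}{\mu}-\frac{s_0\mu}2+C\sum_{y_i\ge\mu/2}\frac1{1+|d_i|}.
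$$

The function $y\mapsto1\{y\ge\mu/2\}/(1+|y-\mu|)$ is at most one and its upper level sets are intervals. Integrating (6) over these levels, and using the tail bound for $p_{\sigma_*}$, gives

$$
\sum_{y_i\ge\mu/2}\frac1{1+|d_i|}\le CK\mu^{-\nu-1}\log\mu+5\log K .
$$

For large $M_2$ it follows that, eventually, $E[\Sigma\mid\mathcal L_1]\le-cH$ and $\sum_i(1+|d_i|)^{-1}\le CH$. By (16), both $\mathrm{Var}(\Sigma\mid\mathcal L_1)$ and $E[\sum_iW_i\mid\mathcal L_1]$ are at most $CH$.

By the Chebyshev and Markov inequalities, with conditional probability tending uniformly to one, $|\Sigma|\ge cH$ and $s_0+\sum_iW_i\le H^{5/4}$. Then $|N|\ge cH^{3/8}>K^{1/8}$. So the part of our event where $|N|\le K^{1/8}$ is negligible, and hence the whole event is.

Put $M_3=M_1(1+M_2)$.

*Step 3: $\{\delta\le|\mu|\le M_2,\ \sigma\le M_3\}$ is negligible for every $\delta>0$.* We have $E[W_id_i\mid\psi]=-(\log p_\sigma)'(d_i)$. This equals $E[W_id_i\mid\mathcal L_R]$ if $|d_i|\le R$. Otherwise both are $O(1/R)$ by (16). The function $(\log p_\sigma)'(y-\mu)$ is bounded and jointly continuous, including at $\sigma=0$. Hence, uniformly on our event,

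$$
K^{-1}E[\Sigma\mid\mathcal L_R]=-E_*(\log p_\sigma)'(Y-\mu)+O(1/R)+o(1).
$$

By Lemma 3(a) and compactness, this is bounded away from zero for a large fixed $R$. The conditional variance of $\Sigma$ and the conditional mean of $\sum_iW_i$ are $O(K)$. Conclude as in Step 2, with $K$ in place of $H$.

*Step 4: $\{|\mu|\le\delta_0,\ \sigma\le\sigma_1\}$ is negligible for some $\delta_0,\sigma_1>0$.* We claim that, for large $R$ and with $C$ independent of $R$,

$$
E[S_i\mid\mathcal L_R]-1\ge-C(\sigma/R)^\alpha\qquad\text{if }|d_i|>R\text{ and }\sigma\le1. \tag{17}
$$

Take $d=d_i>R$. Given $u_i>d/2$, the left side is positive by (4). Given $u_i\le d/2$, it equals $\sigma\partial_\sigma\log Z$, where

$$
Z=\int_{-\infty}^{d/2}g_\sigma(u)p_0(d-u)\,du\ge c\,p_0(d).
$$

Since $\sigma\partial_\sigma g_\sigma=-(ug_\sigma)'$, integration by parts gives

$$
\sigma\partial_\sigma Z=-\tfrac d2\,g_\sigma(\tfrac d2)\,p_0(\tfrac d2)-\int_{-\infty}^{d/2}ug_\sigma(u)p_0'(d-u)\,du .
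$$

Pairing $u$ with $-u$ shows that the range $|u|\le d/2$ contributes a nonnegative amount, because $p_0$ is convex on $[R/2,\infty)$. On $u<-d/2$ we have $|up_0'(d-u)|\le Cp_0(d)$. That range and the boundary term therefore contribute at least $-Cp_0(d)(\sigma/d)^\alpha$. This proves (17).

By Lemma 3(c), there are $c_1>0$ and a large $R$ such that $E_*[\zeta_0(Y);|Y|\le R]>3c_1$ and the right side of (17) is at least $-c_1\omega(\sigma)$. For small $\delta_0$ and $\sigma_1$, eventually

$$
\sum_{|d_i|\le R}\zeta_\sigma(d_i)\ge2c_1K\omega(\sigma)\qquad\text{whenever }|\mu|\le\delta_0,\ \sigma\le2\sigma_1 .
$$

On this region, (14) gives $U'\ge2b_1\sigma^{-2}-2a_1+cK\sigma^2\ge c\sqrt K$. So Lemma 4(i) applies.

*Step 5: for each $\delta'>0$ and all small $\delta$, the event $\{|\mu|\le\delta,\ \sigma_1\le\sigma\le M_3,\ |t-\log\sigma_*|\ge\delta'\}$ is negligible.* For $|\mu|\le1$ and $t$ in a compact set, (14) gives, uniformly,

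$$
K^{-1}U'=E_*\zeta_\sigma(Y-\mu)+O\big(F_*(|y|>R-1)\big)+o(1).
$$

Take $\delta$ small and $R$ large. By Lemma 3(b) and continuity, $|U'|\ge cK$ on a slightly larger range of $t$ than the stated one. Lemma 4(i) applies again.

*Step 6: the neighborhood of $\psi_*$.* Now let $U(\psi)$ be the log marginal posterior density. The first two derivatives of $\log p_\sigma(y-\mu)$ in $\psi$ are built from conditional means and covariances of $S_i$, $\tau\lambda_iu_i$ and $\tau\lambda_i$. They are continuous, and by (3) they are bounded uniformly in $y$ on compact sets of $\psi$. The Fisher information at $\psi_*$ is positive definite, because one score is odd, the other is even, and neither vanishes identically.

Hence there is a square $\Psi$, centered at $\psi_*$ with half-side $2\delta'$, on which eventually

$$
-CK\,I\preceq\nabla^2U\preceq-cK\,I .
$$

Since $\nabla U(\psi_*)=o(K)$, there is a critical point $\hat\psi\to\psi_*$.

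Let $\Psi_1$ be the concentric square with half-side $\delta'$. Steps 1–5, with $\delta\le\min(\delta_0,\delta')$, cover its complement. Therefore eventually

$$
\|f1_{\Psi_1^c}\|^2\le C\mathcal E(f)+\tfrac14\|f\|^2 .
$$

Choose $L$ with $8e^{-L/2}\le1/4$, and let $Q$ be the square centered at $\hat\psi$ with half-side $L_1/\sqrt K$. At each point of $\Psi_1\setminus Q$, some partial derivative of $U$ has absolute value at least $cL_1\sqrt K$. Over a distance $L/\sqrt K$ it changes by at most $CL\sqrt K$. For large fixed $L_1$, apply Lemma 4(ii) with $a=1$ in each of the two directions:

$$
\|f1_{\Psi_1\setminus Q}\|^2\le C\mathcal D(f)+\tfrac14\|f\|^2 .
$$

On $Q$ the oscillation of $U$ is at most $CL_1^2$, and (15) supplies the overlap required in Lemma 2(c). Centering $f$ so that $E[f\mid Q]=0$, we get $\|f1_Q\|^2\le C\mathcal D(f)$. Adding the three bounds proves (7).

*Step 7: concentration.* We use the testing argument of Schwartz (1965). Let $F_\psi$ be the law of one observation. If $F_{\psi_n}\to F_*$, then the medians force $\mu_n\to0$. Strict monotonicity of $\int_{-1}^1p_\sigma$ in $\sigma$ then forces $\sigma_n\to\sigma_*$. So $F_\psi$ is at Kolmogorov distance at least some $2\eta>0$ from $F_*$ whenever $\psi\notin\Psi$.

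Let $\mathcal T_K$ be the event that the empirical distribution is within $\eta$ of $F_*$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it has probability at most $2e^{-2K\eta^2}$ under each $\psi\notin\Psi$. Let $\mathcal R_K(\psi)$ be the likelihood ratio against $\psi_*$, and let $\Pi$ be the prior of $\psi$. Then $1_{\mathcal T_K}\int_{\Psi^c}\mathcal R_K\,d\Pi$ has mean at most $2e^{-2K\eta^2}$ under $\psi_*$. By Markov's inequality and Borel–Cantelli, eventually $\int_{\Psi^c}\mathcal R_K\,d\Pi\le e^{-K\eta^2}$.

The scores are bounded, so $\mathcal R_K\ge c$ within distance $1/K$ of $\psi_*$. Hence $\int\mathcal R_K\,d\Pi\ge cK^{-2}$, and eventually $\pi(\psi\notin\Psi)\le e^{-cK}$. □

## D Total Variation Bounds for the Proof of Theorem 1

In this appendix $C$ may depend on $K$ and the data. Put $\varrho=1-\mathrm{Gap}_K$. Testing with a function of $\xi$ gives $\mathrm{Gap}_K\le r_1$, so $0<\varrho<1$.

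*The bound $\rho_K\ge\varrho$.* This is a standard spectral argument (Roberts and Rosenthal, 1997). Suppose (2) holds almost everywhere. If $f$ is bounded, centered and supported where $M$ is bounded, then $\langle f,P^nf\rangle=O(\rho^n)$. Jensen's inequality for the spectral measure gives $\langle f,Pf\rangle\le\rho\|f\|^2$. Such $f$ are dense among centered functions, so $\rho\ge\varrho$.

*A smoothing time.* Let $T$ be the first multiple of four at which the last four updates were $\xi,\tau,\lambda,\gamma$, in that order. Then $\Pr(T>j)\le Cq^j$, where $q=(1-r_1r_2r_3r_4)^{1/4}$. Relative to $\pi$, these four updates have transition density

$$
h(x,x')=\frac{\pi(\xi'\mid\tau,\lambda,\gamma)\,\pi(t'\mid\xi',\lambda)}{\pi(\xi',t')}\le\frac{CJ(x)^{K+1}}{\pi(\xi',t')},\qquad J=1+\tau+\sum_i(\lambda_i+\gamma_i).
$$

Indeed, the normal precision matrix has norm at most $CJ^2$, and the conditional density of $t'$ is a translate of a fixed bounded density. The denominator is

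$$
\pi(\xi,t)\propto e^{-s_0(\mu-m_0)^2/2}\,\tau^{a_1}e^{-b_1\tau}\prod_ig_\sigma(u_i)\,p_0(y_i-\theta_i). \tag{18}
$$

Write $h_T=h(X_{T-4},X_T)$. Given $T$, the law of $X_T$ restricted to $\{h_T\le s\}$ has density at most $s$ relative to $\pi$. Apply the $L^2$ contraction to that part and Markov's inequality to the rest. For $j\le n$ and $s,\kappa>0$ this gives

$$
\|P^n(x,\cdot)-\pi\|_{TV}\le Cq^j+s\varrho^{\,n-j}+s^{-\kappa}E_x[h_T^\kappa;T\le j]. \tag{19}
$$

*Almost every start.* Take $\kappa=\beta/(4\beta+4)$. Since $g_\sigma\le C\tau^{1/2}$ and $(1-2\kappa)(\beta+1)>1$, (18) shows that $\pi(\xi,t)^{1-2\kappa}$ is integrable. All posterior moments of $J$ are finite, because the gamma full conditionals have rates bounded below.

If $X_0\sim\pi$, then $X_{T-4}$ and $X_T$ both have law $\pi$, as $T$ depends only on the choices of blocks. So $E_\pi h_T^\kappa<\infty$ by Cauchy–Schwarz. Integrating (19) with $j=n/2$ and $s=\varrho^{-n/4}$ gives

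$$
\int\|P^n(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le C\max(q^{1/2},\varrho^{\kappa/4})^n .
$$

For any $\rho$ exceeding this maximum, $\sum_n\rho^{-n}\|P^n(x,\cdot)-\pi\|_{TV}$ is finite almost everywhere. Hence

$$
1-\rho_K\ge\min\big(1-q^{1/2},\ \kappa\,\mathrm{Gap}_K/4\big)\ge c\,\mathrm{Gap}_K,
$$

with $c$ depending only on $r$ and $a_3$.

*Every start.* Put $V=J+|\xi|^2+\sum_i\gamma_i^{-1}$. After a $\xi$-update, $E|\xi'|^2\le C(1+\sum_i\gamma_i^{-1})$ (Johnson and Jones, 2015, appendix C). After a $\gamma$-update, (3) gives $E(\gamma_i')^{-1/2}\le C(1+|\xi|)$. All gamma full conditionals have bounded means. Thus, for some $A\ge1$, each of the four updates satisfies $E[V(x')^{1/2}\mid x]\le AV(x)^{1/2}$.

In the four updates ending at $T$, the variable $\mu'$ is conditionally normal with bounded mean and variance. Also $\tau'\le G/b_1$ and $1/\tau'\le CV(x)V(x')/G$, where $G\sim\mathrm{Gamma}(a_1+K/2,1)$. So (18) gives

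$$
h(x,x')\le C\big\{V(x)V(x')\,e^{\mu'^2+G}(1+1/G)\big\}^{C}.
$$

For small enough $\kappa>0$, Hölder's inequality, applied conditionally on the choices of blocks, now yields $E_x[h_T^\kappa;T\le j]\le CA^jV(x)^{1/2}$. In (19) take $s=\varrho^{-n/4}$ and $j=\delta n$, where $0<\delta\le1/2$ and $A^\delta\varrho^{\kappa/4}<1$. This proves (2) for every $x$, with $M=CV^{1/2}$. □
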